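# On the Memory Needed to Explore a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

We consider the problem of visiting every state of a communicating Markov decision process $k$ times and returning to the initial state, using a policy with $m$ memory states. We compare the best expected time under such policies with the best expected time under general policies. For processes with $S$ states, we show that the worst-case ratio is $S^{1/(2m-1)}$, up to factors polynomial in $m$ and $\log S$. In particular, one bit of memory reduces the loss from about $S$ to about $S^{1/3}$. Order $\log S/\log\log S$ memory states are necessary and sufficient for a polylogarithmic loss.

*Key words:* Markov decision processes; state-action frequencies; finite memory; cover time

*MSC subject classification:* Primary: 90C40; secondary: 60J10

## 1. Introduction

We consider a decision maker who must visit every state of a known Markov decision process (MDP) at least $k$ times and then return home. The decision maker may randomize freely, but carries only one of $m$ memory states from each step to the next. Let $\Gamma(S,m,k)$ be the largest factor by which this restriction can increase the optimal expected time in an MDP with at most $S$ states. We show that there are absolute constants $c_0,c_1>0$ such that

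$$\frac{c_0}{m^2}\,S^{1/(2m-1)}\;\le\;\Gamma(S,m,k)\;\le\;c_1m^2\,S^{1/(2m-1)}\log^2S,\qquad\forall\,S\ge2,\ m\ge1,\ k\ge1.\tag{1}$$

Thus, the exponents for one, two, three, and four memory states are $1$, $1/3$, $1/5$, and $1/7$.

The question originates in the work of Mannor and Tsitsiklis [15]. They identify the polytope of state-action frequencies attainable by general policies, and observe that the best time for visiting every state $k$ times has the form $\eta k+o(k)$. This description does not reveal the value of memory. Stationary policies attain the relative interior of the polytope, and so come arbitrarily close to the constant $\eta$. On the other hand, the policy that [15] constructs for a general point of the polytope uses unbounded memory. It alternates between a stationary policy and switching policies that steer toward designated states. We show that a finite version of this architecture makes essentially the best worst-case use of any amount of memory. One memory state runs a stationary policy, and each of the others steers toward a fixed set of states.

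Earlier work concerns mostly the two ends of the range of $m$. At one end, an optimal covering policy can be found by dynamic programming over the set of unvisited states (Nawaz and Ornik [18]; see also Tarbouriech et al. [19]). This takes exponentially many memory states, and the associated decision problem is PSPACE-complete for biased walks on directed graphs (Haslegrave et al. [9]). Bukh and Dubroff [4] give recent cover time bounds for walks with history-dependent steering. At the other end, every memoryless walk on a path has worst-case cover time $\Omega(S^2)$ (Ikeda et al. [11]), and $O(S^2)$ is attainable on every undirected graph (David and Feige [6]). This settles the case $m=k=1$ for undirected graphs.

Mutti et al. [17] show that memory can help in finite-horizon exploration. Brázdil et al. [3] show that two memory states suffice for attaining any achievable vector of expected average rewards. Finite-memory policies are also close to the lifted Markov chains of Diaconis et al. [7] and Chen et al. [5], where the objective is fast mixing. The idea that remembering a direction removes diffusive behavior comes from that literature. We are not aware of an earlier quantitative tradeoff between memory and exploration time in MDPs.

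We define the model in §2 and collect some facts on flows and networks in §3. The upper bound in (1) is proved in §4 and the lower bound in §5. Some open questions appear in §6, and two of the lemmas are proved in the appendix.

## 2. Problem definition

An MDP consists of a finite state set $\mathcal S$ with $S\ge2$ elements, a finite action set $\mathcal A$, and transition probabilities $P(s'\mid s,a)$. We assume that it is *communicating*: every state can be reached from every other state under some policy. The process starts at a given state $s_0=o$. A general policy may use the entire history and may randomize.

A *policy with $m$ memory states* maintains a variable $z_t\in\{0,\dots,m-1\}$. It draws $a_t$ from a distribution that depends on $(s_t,z_t)$. It then draws $z_{t+1}$ from a distribution $U(\cdot\mid s_t,z_t,a_t,s_{t+1})$. These distributions, and that of $z_0$, may be tailored to the MDP and to $k$, but they do not depend on $t$. The case $m=1$ gives the stationary policies.

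Let
$$T_k=\min\{t:\ s_t=o,\text{ and every state occurs at least $k$ times among }s_1,\dots,s_t\}.$$
We write $\tau_k$ for the infimum of $\mathbb E[T_k]$ over general policies, and $\tau_k^m$ for the infimum over policies with $m$ memory states. Then $\Gamma(S,m,k)$ is the supremum of $\tau_k^m/\tau_k$ over communicating MDPs with at most $S$ states and over initial states. Logarithms are natural.

## 3. Flows and networks

A *flow* is a nonnegative vector $f$ indexed by $\mathcal S\times\mathcal A$. We write $|f|$ for the sum of its entries, and
$$f(s)=\sum_af(s,a),\qquad\bar f(s,s')=\sum_af(s,a)P(s'\mid s,a),\qquad\partial f(s)=f(s)-\sum_{s'}\bar f(s',s).$$
We call $f$ a flow *from $\mu$ to $\nu$* if $\partial f=\mu-\nu$. The flows with $\partial f=0$ and $|f|=1$ form the state-action polytope of [15]. The unit mass at $i$ is denoted by $e_i$.

Suppose that a policy is run from an initial measure $\mu$ up to a stopping time with finite mean. Its *counts* are the expected numbers of uses of the state-action pairs, extended by linearity when $\mu$ is not a probability measure. They form a flow from $\mu$ to the terminal measure.

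Our first lemma records all that we will use about general policies. It is the MDP form of the Held–Karp constraints [10].

**Lemma 3.1.** *Let $y$ be the counts, up to time $T_k$, of a policy with $\mathbb E[T_k]<\infty$. Then:*

(a) *$\partial y=0$, $|y|=\mathbb E[T_k]$, and $y(s)\ge k$ for all $s$.*

(b) *For every $i\ne o$, there is a flow $f_i\le y$ from $e_i$ to $e_o$.*

(c) *For every nonempty proper subset $A$ of $\mathcal S$, we have $\sum_{s\in A,\,s'\notin A}\bar y(s,s')\ge1$.*

**Proof.** Part (a) holds because $s_0=s_{T_k}$. For (b), take the counts between the first visit to $i$ and $T_k$. If $o\notin A$, part (c) follows by summing $\partial f_i$ over $A$, for some $i\in A$. The other case follows because $\partial y=0$. □

Let $\pi_f$ be the stationary policy that chooses $a$ at $s$ with probability $f(s,a)/f(s)$, and acts arbitrarily if $f(s)=0$. By Lemma 3.1(c), $\pi_f$ induces an irreducible chain whenever $f\ge y$.

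**Lemma 3.2.** *Let $\mu\ge0$, and suppose that $\partial f\ge\mu$ on a set $V\subseteq\mathcal S$. Run $\pi_f$ from $\mu$ until the state is outside $V$. Then the counts are at most $f$.*

**Proof.** Let $K$ be the transition matrix of $\pi_f$ restricted to $V$. As row vectors on $V$, we have $f\ge\mu+fK$. Iterating gives $f\ge\sum_{t\ge0}\mu K^t$. □

A *network* on a finite set $M$ is a nonnegative matrix $W$, viewed as an undirected graph with conductances $W(i,j)+W(j,i)$. It is *$\theta$-connected* if every partition of $M$ into two nonempty parts is crossed by conductance at least $\theta$. The energy of a function $h$ is
$$\mathcal E_W(h)=\sum_{i,j}W(i,j)\,(h(i)-h(j))^2.$$
In a connected network, the effective resistance $R(i,j)$ is the smallest number such that $(h(i)-h(j))^2\le R(i,j)\,\mathcal E_W(h)$ for all $h$. We use two classical facts (see Lyons and Peres [14]): $R$ is a metric, and $\sum_{i,j}W(i,j)R(i,j)=|M|-1$ (Foster's identity).

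**Lemma 3.3.** *Let $W$ be a $\theta$-connected network on $M\ni o$, with $\theta>0$, and let $r\ge1$. There is a set $M'$, with $o\in M'\subseteq M$ and $|M'|-1\le(|M|-1)/r$, such that*
$$\max_Mh\le\max_{M'}h+\sqrt{(2r/\theta)\,\mathcal E_W(h)},\qquad\forall\,h.$$

**Proof.** Let $d=r/\theta$, and let $M'$ be a maximal set containing $o$ whose points are at mutual resistance at least $2d$. Maximality gives the displayed inequality.

To bound the size, we may assume that $|M'|\ge2$. For $j\in M'$, let $\varphi_j(i)=(d-R(i,j))^+$. This function takes both values $0$ and $d$, so integrating over its level sets gives
$$\sum_{i,i'}W(i,i')\,|\varphi_j(i)-\varphi_j(i')|\ge\theta d=r.$$
The $\varphi_j$ have disjoint supports, and the triangle inequality gives $\sum_j|\varphi_j(i)-\varphi_j(i')|\le R(i,i')$. Summing over $j$ and using Foster's identity, we obtain $r|M'|\le|M|-1$. □

## 4. Exploration with a given number of memory states

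In this section, we convert an arbitrary policy into one with $m$ memory states.

**Theorem 4.1.** *There is an absolute constant $c_1$ such that, for every communicating MDP,*
$$\tau_k^m\le c_1m^2S^{1/(2m-1)}(\log S)^2\,\tau_k,\qquad\forall\,m\ge1,\ k\ge1.$$

Throughout this section and the appendix, $y$ is fixed as in Lemma 3.1, and
$$r=S^{1/(2m-1)},\qquad L=\lceil8\log S\rceil.$$

The plan is to reduce the state space to the single point $o$, through a sequence of subsets each of which is electrically close to the next. The stationary policy $\pi_y$ provides a reduction by a factor of $r$, by Lemma 3.3. The next lemma shows that each additional memory state provides a factor of $r^2$.

A *projection* on $M\subseteq\mathcal S$ is a stochastic matrix $q(s,i)$, for $s\in\mathcal S$ and $i\in M$, with $q(i,i)=1$. An example is the *hitting matrix* of an irreducible stationary policy, in which $q(s,\cdot)$ is the law of the first state of $M$ reached from $s$.

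**Lemma 4.1.** *Let $o\in N\subseteq\mathcal S$. There are sets $o\in N'\subseteq M\subseteq N$, an irreducible stationary policy $\pi$ with hitting matrix $q$ on $M$, and a measure $\mu$ on $\mathcal S\setminus M$, such that:*

(a) *$|N'|-1\le(|N|-1)/r^2$.*

(b) *The counts $w$ of $\pi$, run from $\mu$ until $M$ is reached, satisfy $w\le10Ly$.*

(c) *With $Q(s,i)=\mu(s)q(s,i)$, every $h:\mathcal S\to\mathbb R$ satisfies*
$$\max_Nh\le\max_{N'}h+15\sqrt{r\big(\mathcal E_Q(h)+L\,\mathcal E_{\bar y}(h)\big)}.$$

**Proof.** The two factors of $r$ come from two lemmas, proved in the appendix. The first one gathers a small mass from each point of $N$ onto a few points.

**Lemma 4.2.** *There is a set $M$, with $o\in M\subseteq N$ and $|M|-1\le(|N|-1)/r$, and a flow $g^0\le8Ly$ from $r^{-1}\sum_{i\in N\setminus\{o\}}e_i$ to a measure on $M$.*

A stationary policy that stops on reaching $M$ never travels between two points of $M$. Nevertheless, it can connect them electrically. We launch it from both ends of a transition that crosses from the basin of one point to the basin of another. For a nonnegative matrix $\kappa$ on $\mathcal S\times\mathcal S$ and a projection $q$ on $M$, define
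$$\kappa^*(s)=\sum_{s'}\big(\kappa(s,s')+\kappa(s',s)\big),\qquad W_{\kappa,q}(i,j)=\sum_{s,s'}\kappa(s,s')\,q(s,i)\,q(s',j).$$
Let $\mathcal Z$ be the polytope of pairs $(\kappa,g)$ that satisfy
$$0\le\kappa\le L\bar y,\qquad0\le g\le Ly,\qquad\partial g=\kappa^*\ \text{ on }\mathcal S\setminus M.$$

**Lemma 4.3.** *For every projection $q$ on $M$, there is some $(\kappa,g)\in\mathcal Z$ for which $W_{\kappa,q}$ is $(1/32)$-connected.*

The basins depend on the policy, which in turn depends on the launching points. We resolve this with Kakutani's theorem [12]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

For $(\kappa,g)\in\mathcal Z$, let $q_g$ be the hitting matrix of $\pi_{y+g^0+g}$ on $M$. This policy is irreducible and depends continuously on $g$, so $q_g$ is continuous in $g$. Associate with $(\kappa,g)$ the set of all $(\kappa',g')\in\mathcal Z$ for which $W_{\kappa',q_g}$ is $(1/32)$-connected. This set is nonempty by Lemma 4.3, and convex because the cut constraints are linear in $\kappa'$. The graph is closed by continuity.

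Let $(\kappa,g)$ be a fixed point. Set $\pi=\pi_{y+g^0+g}$, $q=q_g$, and
$$\mu(s)=r^{-1}I_{\{s\in N\}}+\kappa^*(s),\qquad s\notin M.$$
Outside $M$ we have $\partial(y+g^0+g)=\mu$, so Lemma 3.2 yields (b). Applying Lemma 3.3 to $W_{\kappa,q}$ gives a set $N'$ that satisfies (a) and
$$\max_Mh\le\max_{N'}h+\sqrt{64\,r\,\mathcal E_{W_{\kappa,q}}(h)}.$$
Writing $h(i)-h(j)$ as the sum of the three differences along $i,s,s',j$, we obtain
$$\mathcal E_{W_{\kappa,q}}(h)\le3\big(\mathcal E_Q(h)+L\,\mathcal E_{\bar y}(h)\big).$$
Finally, $\mu(s)\ge1/r$ for $s\in N\setminus M$, so that
$$h(s)\le\sum_iq(s,i)h(i)+\sqrt{r\,\mathcal E_Q(h)}\le\max_Mh+\sqrt{r\,\mathcal E_Q(h)}.$$
Part (c) follows because $1+\sqrt{192}<15$. □

**Proof of Theorem 4.1.** The network $\bar y$ is $2$-connected. Let $N_0$ be the set that Lemma 3.3 provides for it. For $j=1,\dots,m-1$, apply Lemma 4.1 to $N_{j-1}$, and denote the results by $N_j,M_j,\pi_j,\mu_j,w_j,Q_j$. Since
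$$|N_{m-1}|-1\le(S-1)/r^{2m-1}<1,$$
we have $N_{m-1}=\{o\}$. Define the flow
$$w_0=y+\sum_{j=1}^{m-1}(11Ly-w_j)\ \ge\ \big(1+(m-1)L\big)\,y.\tag{2}$$

The policy starts with memory $0$. Whenever the memory is $0$ and the state is $s$, it selects one of the following *moves*, with probability proportional to its weight.

1. With weight $w_0(s,a)$, take action $a$ and keep memory $0$.
2. With weight $\mu_j(s)$, follow $\pi_j$ until $M_j$ is reached. Keep memory $j$ along the way, and reset it to $0$ on arrival.

This is a policy with $m$ memory states. (The first action can be drawn from its marginal law, and the type of move from its conditional law during the memory update.)

Let $W=\bar w_0+\sum_jQ_j$, with row sums $n(s)\ge y(s)\ge k$. Observed between moves, the state is an irreducible Markov chain with transition matrix $K(s,s')=W(s,s')/n(s)$. The row sums of $Q_j$ minus its column sums equal $\partial w_j$, and $\partial w_0=-\sum_{j\ge1}\partial w_j$. Hence $W$ has equal row and column sums, and $n$ is invariant for $K$. If $d(s)$ is the mean duration of a move from $s$, then
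$$G:=\sum_sn(s)d(s)=\sum_{j=0}^{m-1}|w_j|\le11mL|y|.$$

By (2), we have $\mathcal E_W\ge\mathcal E_{\bar y}+\sum_{j\ge1}(\mathcal E_{Q_j}+L\mathcal E_{\bar y})$. We chain the inequalities for $\mathcal S,N_0,\dots,N_{m-1}$ and use the Cauchy–Schwarz inequality, to obtain $\max h-h(o)\le15\sqrt{mr\,\mathcal E_W(h)}$. The same holds for $-h$, so
$$(\max h-\min h)^2\le900\,mr\,\mathcal E_W(h),\qquad\forall\,h.\tag{3}$$

Fix $i$, and let $h(s)$ be the expected number of steps needed to reach the state-memory pair $(i,0)$ from $(s,0)$. Then $h(i)=0$, and $h-Kh=d$ elsewhere. By the invariance of $n$,
$$\mathcal E_W(h)=2\sum_sn(s)h(s)\,(h-Kh)(s)\le2G\max h.$$
Together with (3), this gives $\max h\le H:=1800\,mrG$. The mean return time to $(i,0)$ is $G/n(i)\le G/k$. Thus, from any $(s,0)$, the expected time needed for $k$ further visits to $(i,0)$ is at most $H+G$.

We finish with the argument of Matthews [16]. Order the states at random, independently of the process. Let $\theta_l$ be the time at which each of the first $l$ states has received $k$ visits with memory $0$ after time $\theta_0=0$. The event $\theta_l>\theta_{l-1}$ has probability at most $1/l$. Given the ordering, it is determined by time $\theta_{l-1}$, when the memory is $0$. Therefore $\mathbb E[\theta_l-\theta_{l-1}]\le(H+G)/l$. Adding the final return to $o$,
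$$\tau_k^m\le(H+G)(1+\log S)+H\le c_1m^2r(\log S)^2|y|.$$
Since $|y|$ can be taken arbitrarily close to $\tau_k$, the theorem follows. □

**Remark 4.1.** The policy can approximate any point $x$ of the state-action polytope at the same time. Adding $(G/\varepsilon)x$ to $w_0$ preserves (3) and multiplies $G$, and hence the final bound, by $1+1/\varepsilon$. The empirical state-action frequencies then converge almost surely to a vector that dominates $x/(1+\varepsilon)$.

## 5. A lower bound for all policies with a given number of memory states

We now show that the exponent in Theorem 4.1 cannot be improved.

**Theorem 5.1.** *For all integers $m,k\ge1$ and $\ell\ge3$, there is a communicating MDP with at most $2\ell^{2m-1}$ states for which*
$$\tau_k^m\ge10^{-6}\,\frac{\ell}{m^2}\,\tau_k.$$

**Proof.** A *corridor* is a row of $\ell$ states, called its *nodes*. The state $o$ is the parent of one corridor of level $m$. For $j\ge2$, each node of a level-$j$ corridor is the parent of $\ell$ corridors of level $j-1$. The nodes of level $1$ are called *leaves*.

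The *block* of a node consists of that node and all of its descendants. For a corridor $C$, let $\widehat C$ be the union of its $\ell$ blocks. A level-$j$ block has $b_j=\ell^{2j-2}$ leaves. In total there are $n=\ell^{2m-1}$ leaves, $n/b_j$ nodes of level $j$, and $S\le2n$ states.

There are three kinds of actions. An action that does not apply at a state leaves that state unchanged.

1. Stay in place.
2. Move deterministically between the first node of a corridor and its parent, in either direction.
3. At a level-$j$ node, attempt a *jump* toward an adjacent node of the same corridor. The jump occurs with probability $1/(kb_j)$, and leads to a uniformly random leaf in the block of that adjacent node. Otherwise, the state is unchanged.

From anywhere in a level-$j$ block, its node can be reached in expected time at most $kb_j$. This is trivial for $j=1$. If it holds for $j$, then passing between adjacent level-$j$ nodes takes expected time at most $2kb_j$. The claim for $j+1$ then follows from
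$$kb_j+2(\ell-1)kb_j+1\le kb_{j+1}.$$
In particular, the MDP is communicating. A depth-first traversal that waits $k$ steps at each state gives
$$\tau_k\le4kmn+2S+kS\le10kmn.\tag{4}$$

Now fix a policy with $m$ memory states, and write $T=T_k$ and $\mathbb E[T]=\Lambda kn$, so that $\Lambda\ge1$. In view of (4), it suffices to derive a contradiction from
$$\Lambda\le10^{-5}\,\ell/m.\tag{5}$$

The idea is the following. To traverse a corridor quickly in both directions, the policy must remember its direction when it lands on a leaf. At a typical leaf, each level therefore needs a pair of memory states that it can tell apart. The pair used by one level is nearly indistinguishable to all higher levels, because both of its members occur within a single excursion into a dead end. The $m$ pairs must then form a forest on $m$ vertices, which is impossible.

*Step 1: Counting jumps.* All counts refer to the period up to $T$. Let $F(B)$ be the expected number of jumps from the node of a block $B$. Let $D(C)$ be the expected number of jumps into $\widehat C$ from nodes of higher level than $C$. For a leaf $v$, let $B_j(v)$ be the level-$j$ block that contains it, and let $C_j(v)$ be the corridor of that block. We write $\operatorname{avg}_v$ for a uniform average over leaves.

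An attempt at level $j$ succeeds with probability $1/(kb_j)$. Hence $\sum_Bkb_{j(B)}F(B)\le\mathbb E[T]$, where $j(B)$ is the level of $B$. Also, a level-$i$ jump lands in exactly one set $\widehat C$ of each level $j<i$. The numbers of leaves in these sets add up to $\sum_{j<i}\ell b_j\le2b_i/\ell$. It follows that
$$\operatorname{avg}_v\sum_jF(B_j(v))\le\Lambda,\qquad\operatorname{avg}_v\sum_jD(C_j(v))\le2\Lambda/\ell.\tag{6}$$

*Step 2: A potential for each corridor.* Consider the Markov chain $\xi_t=(s_t,z_t)$. A function $f$ is *harmonic on* $A\subseteq\mathcal S$ if $\mathbb E[f(\xi_{t+1})\mid\xi_t]=f(\xi_t)$ whenever $s_t\in A$. Define
$$\mathcal V_A(f)=\mathbb E\sum_{t<T}I_{\{s_t\in A\text{ or }s_{t+1}\in A\}}\big(f(\xi_{t+1})-f(\xi_t)\big)^2.$$
For any family of disjoint sets $A$, these quantities add up to at most $2\mathcal V_{\mathcal S}(f)$.

For a corridor $C$, let $u_C(s,z)$ be the probability that the chain started at $(s,z)$ reaches the last block of $C$ before leaving $\widehat C$. We set $u_C=0$ outside $\widehat C$. This function equals $1$ on the last block and is harmonic on the other blocks of $C$. Writing $u_t=u_C(\xi_t)$, let
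$$\gamma_C=\mathbb E\sum_{t<T}I_{\{s_t\in\text{last block of }C\}}(u_t-u_{t+1}).$$
We claim that
$$\gamma_C\ge1,\qquad\mathcal V_{\mathcal S}(u_C)=2\gamma_C.\tag{7}$$

Between the first visit to the last block and the next exit from $\widehat C$, both of which occur by time $T$, the value $u_t$ falls by $1$. Within $\widehat C$, the conditional mean of $u_t-u_{t+1}$ is nonnegative, and it vanishes off the last block. This proves the first assertion. For the second, $u_0=u_T=0$ implies
$$\sum_{t<T}(u_t-u_{t+1})^2=2\sum_{t<T}u_t(u_t-u_{t+1}),$$
and only the last block contributes to the expectation of the right-hand side.

*Step 3: Loops.* Call a block *inner* if it is neither the first nor the last of its corridor. Let $B$ be an inner block of $C$. A *loop* of $B$ is a triple of times $\sigma<\rho<\sigma'\le T$ such that the process enters $B$ at time $\sigma$, next leaves $B$ by arriving in the following block of $C$ at time $\rho$, and next enters $B$ at time $\sigma'$. The expected number of loops is at most $F(B)$.

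Let $V$ be the union of the blocks of $C$ that come after $B$. By harmonicity,
$$\mathbb E\sum_{t<T}I_{\{s_t\in V\}}(u_t-u_{t+1})=\gamma_C.$$
This sum telescopes over the sojourns in $V$. Each sojourn either is the part $[\rho,\sigma')$ of a loop, or begins with a jump from a higher level and contributes at most $1$. Therefore,
$$\mathbb E\sum_{\text{loops}}\big(u_C(\xi_\rho)-u_C(\xi_{\sigma'})\big)\ge\gamma_C-D(C).\tag{8}$$

We also have
$$\mathbb E\sum_{\text{loops}}\big(f(\xi_\rho)-f(\xi_\sigma)\big)^2\le\mathcal V_B(f),\qquad\text{if $f$ is harmonic on }B,\tag{9}$$
$$\mathbb E\sum_{\text{loops}}\big(f(\xi_{\sigma'})-f(\xi_\sigma)\big)^2\le\mathcal V_{\widehat C}(f),\qquad\text{if $f$ is harmonic on }\widehat C.\tag{10}$$
To see (9), follow the process from every entrance to $B$ until the next exit from $B$. To see (10), follow it until the next entrance to $B$ or exit from $\widehat C$, whichever comes first. In either case we obtain disjoint intervals between stopping times, on which $f(\xi_t)$ is a martingale. We apply the orthogonality of martingale increments, and then discard the entrances that do not start a loop.

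*Step 4: Moving both ends of a loop to the same leaf.* For every leaf $v$ and time $t\ge1$, draw $z_t^v$ from $U(\cdot\mid s_{t-1},z_{t-1},a_{t-1},v)$, using fresh randomness. Let $\xi_t^v=(v,z_t^v)$. This is a sample of what $\xi_t$ would have been had the process landed on $v$.

An inner block $B$ can only be entered by a jump. Condition on the history through $a_{t-1}$ and on an entrance to $B$ at time $t$. Then $s_t$ is a uniform leaf of $B$. For an independent uniform leaf $v$ of $B$, the pair $\xi_t^v$ is thus a conditionally independent copy of $\xi_t$. The conditional mean of $(f(\xi_t^v)-f(\xi_t))^2$ is twice a variance, and so is at most twice the conditional mean of $(f(\xi_t)-f(\xi_{t-1}))^2$. Hence, for every $f$,
$$\operatorname{avg}_{v\in B}\ \mathbb E\sum_{\text{entrances }t\text{ to }B}\big(f(\xi_t^v)-f(\xi_t)\big)^2\le2\mathcal V_B(f).\tag{11}$$

For a loop of $B$, let
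$$\delta^v=\big(u_C(\xi_\sigma^v)-u_C(\xi_{\sigma'}^v)\big)-\big(u_C(\xi_\rho)-u_C(\xi_{\sigma'})\big).$$
Each entrance starts at most one loop and ends at most one loop. Combining (9)–(11) with $(a+b+c)^2\le3(a^2+b^2+c^2)$ gives
$$\operatorname{avg}_{v\in B}\mathbb E\sum_{\text{loops}}(\delta^v)^2\le15\,\mathcal V_B(u_C),\tag{12}$$
$$\operatorname{avg}_{v\in B}\mathbb E\sum_{\text{loops}}\big(f(\xi_\sigma^v)-f(\xi_{\sigma'}^v)\big)^2\le15\,\mathcal V_{\widehat C}(f),\qquad\text{if $f$ is harmonic on }\widehat C.\tag{13}$$

*Step 5: Choosing a leaf.* Call a leaf $v$ *inner* if all of the blocks $B_j(v)$ are inner. For such a leaf, write $\gamma_j=\gamma_{C_j(v)}$ and $\varphi_j(z)=u_{C_j(v)}(v,z)$. Let $\omega_j(z,z')$ be the expected number of loops of $B_j(v)$ with $z_\sigma^v=z$ and $z_{\sigma'}^v=z'$. Define
$$\alpha(v)=\sum_j\frac1{\gamma_j}\,\mathbb E\sum_{\text{loops of }B_j(v)}(\delta^v)^2,\qquad\beta(v)=\sum_{j<i}\frac1{\gamma_i}\sum_{z,z'}\omega_j(z,z')\big(\varphi_i(z)-\varphi_i(z')\big)^2,$$
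and set $\alpha=\beta=0$ at the other leaves.

Averaging (12) over the $\ell$ blocks of a corridor and using (7), we obtain $\operatorname{avg}_v\alpha(v)\le60m/\ell$. Next, below a level-$i$ corridor $C'$ there are $\ell^{2(i-j)}$ corridors $C$ of level $j$, with disjoint sets $\widehat C$. The function $u_{C'}$ is harmonic on each such set that lies in an inner block of $C'$. Thus (13) and (7) yield
$$\operatorname{avg}_v\beta(v)\le\sum_{j<i}60\,\ell^{-2(i-j)}\le120m/\ell^2.$$

The fraction of leaves that are not inner is at most $2m/\ell$, which is less than $1/5$ by (5). By (6) and the Markov inequality, some inner leaf $v$ satisfies
$$\sum_jF(B_j(v))\le5\Lambda,\qquad\sum_jD(C_j(v))\le\frac{10\Lambda}{\ell},\qquad\alpha(v)\le\frac{300m}{\ell},\qquad\beta(v)\le\frac{600m}{\ell^2}.$$
We fix this leaf.

*Step 6: A cycle of memory states.* For each $j$, the measure $\omega_j$ has total mass at most $5\Lambda$. Using (8), the Cauchy–Schwarz inequality, (5), and $\gamma_j\ge1$, we have
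$$\sum_{z,z'}\omega_j(z,z')\big(\varphi_j(z)-\varphi_j(z')\big)\ge\gamma_j-\frac{10\Lambda}{\ell}-\sqrt{\frac{1500\,m\Lambda\gamma_j}{\ell}}\ge\frac{\gamma_j}2.$$
Say that level $j$ *separates* $(z,z')$ if $\varphi_j(z)-\varphi_j(z')\ge\gamma_j/(20\Lambda)$. The pairs that are not separated contribute at most $\gamma_j/4$ to the last sum. Since $0\le\varphi_j\le1$, the separated pairs have $\omega_j$-mass at least $1/4$. Among them, choose a pair $(\zeta_j,\zeta_j')$ that minimizes $\sum_{i>j}(\varphi_i(z)-\varphi_i(z'))^2/\gamma_i$. Then
$$\sum_{j<i}\frac{\big(\varphi_i(\zeta_j)-\varphi_i(\zeta_j')\big)^2}{\gamma_i}\le4\beta(v)\le\frac{2400m}{\ell^2}.\tag{14}$$

The chosen pairs are $m$ edges of a multigraph on the $m$ memory states, so they contain a cycle. Let $i$ be the highest level on this cycle. Then $\zeta_i$ and $\zeta_i'$ are joined by a path of edges of lower levels. By (14) and the Cauchy–Schwarz inequality,
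$$\frac{\gamma_i}{20\Lambda}\le\varphi_i(\zeta_i)-\varphi_i(\zeta_i')\le\sum_{j=1}^{i-1}\big|\varphi_i(\zeta_j)-\varphi_i(\zeta_j')\big|\le\frac{49m\sqrt{\gamma_i}}{\ell}.$$
Since $\gamma_i\ge1$, this gives $\Lambda\ge\ell/(980m)$, contradicting (5). □

**Corollary 5.1.** *The bounds (1) hold. Furthermore, for any sequences $m(S)$ and $k(S)$, the ratio $\Gamma(S,m(S),k(S))$ is $(\log S)^{O(1)}$ if and only if $m(S)=\Omega(\log S/\log\log S)$.*

**Proof.** The upper bound is Theorem 4.1. For the lower bound, let $\ell=\lfloor(S/2)^{1/(2m-1)}\rfloor$, which is at least $S^{1/(2m-1)}/4$. We use Theorem 5.1 if $\ell\ge3$, and $\Gamma\ge1$ otherwise. This gives $c_0=10^{-7}$.

For $m\le\lceil\log S\rceil$, Equation (1) shows that $\Gamma$ is polylogarithmic exactly when $S^{1/(2m-1)}$ is. Larger values of $m$ are covered because $\Gamma$ is nonincreasing in $m$. □

## 6. Conclusions and future directions

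We have determined, for every number of memory states, the exponent of the worst-case loss in exploration time. The exponent does not depend on the number $k$ of required visits, even though memory does not affect the leading term $\eta k$ in any fixed MDP.

Several questions remain. First, the two sides of (1) differ by a factor of order $m^4\log^2S$. In particular, our results do not determine how much memory is needed for a constant loss. Second, the proof of Lemma 4.1 uses a fixed point theorem, and we do not know whether the policy can be computed in polynomial time. Third, the lower bound depends on random transitions to make all levels compete for memory at the same states, so the answer for deterministic MDPs may be different. Finally, it would be interesting to know how the tradeoff changes if the policy is given a clock for free.

## Appendix

Lemmas 4.2 and 4.3 both rest on the following way of extracting disjoint pieces of the flows $f_i$ in Lemma 3.1. We write $q(s,A)=\sum_{i\in A}q(s,i)$.

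**Lemma A.1.** *Let $q$ be a projection on $M\ni o$. Let $A_1,\dots,A_p$ be disjoint subsets of $M\setminus\{o\}$, and let $i_l\in A_l$. There are flows $g_l$, and matrices $0\le\kappa_l\le\bar g_l$ of total mass $1/2$, such that:*

(a) *$\sum_lg_l\le y$, and $g_l$ is a flow from $e_{i_l}$ to $\kappa_l^*$.*

(b) *If $\kappa_l(s,s')>0$, then $q(s,A_l)>1/2\ge q(s',A_l)$.*

**Proof.** The sets $V_l=\{s:q(s,A_l)>1/2\}$ are disjoint, with $i_l\in V_l$ and $o\notin V_l$. Follow $\pi_{f_{i_l}}$ from $i_l$ until the state leaves $V_l$, with one modification. If the next step from the current state $s$ would leave $V_l$ with probability $\chi(s)$, then quit before taking it with probability $\chi(s)/(1+\chi(s))$.

Let $g_l$ be the resulting counts. They vanish outside $V_l$, and are at most $f_{i_l}\le y$ by Lemma 3.2. Hence $\sum_lg_l\le y$.

Let $\kappa_l$ be the restriction of $\bar g_l$ to $V_l\times(\mathcal S\setminus V_l)$, so that (b) holds. The probability of quitting at $s$ is $g_l(s)\chi(s)=\sum_{s'}\kappa_l(s,s')$. The probability of exiting to $s'$ is $\sum_s\kappa_l(s,s')$. The terminal law is therefore $\kappa_l^*$, which also shows that $\kappa_l$ has mass $1/2$. □

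The next lemma is an approximate MDP analogue of the path-packing theorem for Eulerian graphs in Lovász [13].

**Lemma A.2.** *For every $A\subseteq\mathcal S\setminus\{o\}$, there are flows $p_i$, $i\in A$, with $\sum_ip_i\le4y$, such that $p_i$ goes from $e_i$ to a probability measure $\nu_i$ on $(A\cup\{o\})\setminus\{i\}$.*

**Proof.** Ignore the bound $4y$, and consider the vectors that dominate $\sum_ip_i$ for some such family. They form a nonempty, upward closed polyhedron in the nonnegative orthant. By the separating hyperplane theorem, it suffices to find, for every strictly positive cost vector $c$, a family with $c^\top\sum_ip_i\le4c^\top y$.

Let $J(s)$ be the minimal expected cost of reaching $M=A\cup\{o\}$ from $s$. With positive costs in a communicating MDP, this minimum is attained by a stationary policy that reaches $M$, and $J$ satisfies Bellman's equation (Bertsekas and Tsitsiklis [2]). In particular,
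$$J(s)\le c(s,a)+\sum_{s'}P(s'\mid s,a)J(s'),\qquad\forall\,s,a,$$
so that $J^\top\partial f\le c^\top f$ for every flow $f$.

Let $q$ be the hitting matrix of the optimal policy. Apply Lemma A.1 to the singletons $\{i\}$, $i\in A$, and extend each $g_i$ by running the optimal policy from $\kappa_i^*$ until $M$ is reached. Since $J$ vanishes on $M$, the extensions have total cost
$$\sum_iJ^\top\kappa_i^*=J^\top\partial\Big(y-\sum_ig_i\Big)\le c^\top\Big(y-\sum_ig_i\Big).$$
The extended flows therefore cost at most $c^\top y$ in total. By Lemma A.1(b), the $i$th of them terminates away from $i$ with probability at least $1/4$. Dividing it by that probability gives $p_i$. □

**Proof of Lemma 4.2.** We start with the measure $\beta=r^{-1}\sum_{i\in N\setminus\{o\}}e_i$ and transport it in rounds. In each round, let $A=\{i\ne o:0<\beta(i)<1\}$, and take $p_i,\nu_i$ from Lemma A.2.

There is a set $A'\subseteq A$ with $|A'|\ge|A|/8$ and
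$$\sum_{i\in A'}\nu_i(j)\le1/2,\qquad\forall\,j\in A'.$$
Indeed, select each element of $A$ independently with probability $1/4$. Because $\nu_i(i)=0$, the sum of $\nu_i(j)$ over selected pairs has mean at most $|A|/16$. Deleting the selected $j$ that violate the inequality therefore removes at most $|A|/8$ elements on average.

The equations
$$\lambda_j=\beta(j)+\sum_{i\in A'}\lambda_i\nu_i(j),\qquad j\in A',$$
have a solution in $[0,2]^{A'}$, since the right-hand side is a contraction of this cube. The flow $\sum_{i\in A'}\lambda_ip_i\le8y$ transports all of the mass on $A'$ to $(A\cup\{o\})\setminus A'$. We update $\beta$ accordingly.

Each round multiplies $|A|$ by at most $7/8$, so $A$ is empty after at most $L$ rounds. Let $g^0$ be the sum of the flows used, and let $M$ consist of $o$ and the final support of $\beta$. Every point of $M\setminus\{o\}$ carries mass at least $1$, and the total mass is $(|N|-1)/r$. □

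**Proof of Lemma 4.3.** We merge components in rounds, as in Frieze et al. [8], using the strong components of Benczúr and Karger [1]. Given a network on $M$, call a subset *tight* if the network restricted to it is $(1/32)$-connected. Singletons are tight, and two tight sets that intersect have a tight union. The maximal tight sets, which we call *classes*, therefore partition $M$. Adding conductance can only merge classes.

If there are $p+1$ classes, the total conductance between different classes is at most $p/32$. To see this, start with $M$ and repeatedly split a part that is not tight along a cut of conductance less than $1/32$. No tight set is ever split, so the procedure arrives at the classes after $p$ splits.

Start with $\kappa=0$ and $g=0$. In each round, let $A_1,\dots,A_p$ be the classes of $W_{\kappa,q}$ that do not contain $o$. Apply Lemma A.1 with arbitrary $i_l\in A_l$. Add $\sum_l\kappa_l\le\bar y$ to $\kappa$, and add $y-\sum_lg_l$ to $g$. This preserves the identity $\partial g=\kappa^*$ outside $M$. In the new network, the conductance between $A_l$ and its complement is at least
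$$\sum_{s,s'}\kappa_l(s,s')\,q(s,A_l)\big(1-q(s',A_l)\big)\ge1/8.$$

Suppose that the new network has $p'$ classes not containing $o$, and that $p''$ of these are old classes. Counting the conductance between classes gives $p''/8\le2p'/32$, so $p''\le p'/2$. Each of the other $p'-p''$ classes contains at least two old ones. Hence
$$p\ge2p'-p''\ge3p'/2.$$
After at most $L$ rounds, a single class remains. At that point, $(\kappa,g)\in\mathcal Z$ and $W_{\kappa,q}$ is $(1/32)$-connected. □
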